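# The Worst-Case Price of Low Rank in the Deep Multivariate Probit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Multivariate Probit Model (DMVP) describes many binary labels through a mean network and one residual covariance matrix shared by all data points. We determine how much likelihood can be lost by restricting this matrix to rank $k$. Suppose a DMVP has log-loss at most $h$ on every data point, and let $h$ and $k$ grow proportionally. If $k/h$ tends to a limit above 2, a random projection has log-loss at most $(1+o(1))\frac k2\log\frac1{1-2h/k}$ on 99% of the data, for any number of labels and any spectrum. Our main result is that, in the worst case over datasets, no rank-$k$ model beats this curve, even if its loadings and mean network are retrained freely. If the limit is below 2, no finite guarantee exists. The proof uses Gromov's waist theorem, and its hard data are misspecified and have very many labels. For nearly well-specified models of polynomial size, the worst-case average excess loss has order $h^2/k$ when $h$ is large and $4h\le k\le h^2$. Finally, every DMVP with conditional entropy $H$ is within $\varepsilon$ in average total variation of one with rank $O((H+1)^2\varepsilon^{-2}\log(2/\varepsilon))$.

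## 1. Introduction

Species checklists, image tags and document topics are long binary vectors with dependent entries. The multivariate probit model explains this dependence by thresholding a correlated Gaussian vector. Chen, Xue & Gomes (2018) combined it with a deep mean network and a parallel Monte Carlo estimator, obtaining the DMVP.

A classic way to scale probit models is to write the covariance as a diagonal matrix plus a low-rank one (Bock & Gibbons, 1996). Chen et al. call this rank the resolution of the model. In their experiments, lowering it improves the variance bounds, while the test log-loss changes little until the rank is very small. They attribute this to small eigenvalues and propose low-rank models for large-scale correlation analysis.

This leaves two questions. What rank is needed when the spectrum does not decay? And how much can training a low-rank model gain over compressing a full-rank one?

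We give **an asymptotically exact worst-case law for log-loss as a function of rank.** It is expressed by

$$\Psi_k(h)=-\frac k2\log\Big(1-\frac{2h}k\Big)=h+\frac{h^2}k+\cdots,\qquad \Psi_k(h)=\infty\ \text{ if } k\le 2h .$$

**(1)** We show that, for large $k$ with $2h/k$ bounded below 1, a Gaussian projection of the loadings achieves $\Psi_k$ up to lower-order terms, with high probability on each data point. **(2)** We construct a dataset on which no choice of loadings and means does asymptotically better. **(3)** We show that an excess of order $h^2/k$ persists for nearly well-specified data with polynomially many labels. **(4)** We bound the rank needed to reproduce the whole label distribution in terms of its entropy alone.

**Preview of results:** The worst-case rank–loss curve diverges at twice the log-loss, measured in nats, and flattens quickly above that point. In the proportional regime and in the worst case, end-to-end training gains nothing to leading order over a random projection.

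## 2. Preliminaries

### 2.1. Notations

We write $\phi,\Phi$ for the standard normal density and CDF, $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, $\chi_d$ for the norm of a sample from $\gamma_d$, and $\sigma$ for the uniform probability measure on a sphere. Logarithms are natural. The constants $c,C>0$ are absolute unless subscripted and may change between occurrences. The inverse of $\Psi_k$ is $\psi_k(K)=\frac k2(1-e^{-2K/k})$.

### 2.2. Deep Multivariate Probit Model

We code labels as $y\in\{\pm1\}^l$. A DMVP consists of an arbitrary mean function $\mu(x)\in\mathbb R^l$ and a loading matrix $B\in\mathbb R^{l\times d}$, with rows $b_j$, that does not depend on the context $x$. Its residual covariance is $\Sigma_r=BB^T$, and

$$\Pr(y|x)=\int f\,d\gamma_d,\qquad f(z)=\prod_{j=1}^l\Phi\big(y_j(\mu_j(x)+b_j\cdot z)\big). \tag{1}$$

A *rank-$k$* DMVP has $d\le k$. The *loss* at $(x,y)$ is $h=-\log\Pr(y|x)$. Its average over the data is the negative joint log-likelihood (Neg.JLL). We also use

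$$D=\log\frac{\int f^2d\gamma_d}{(\int f\,d\gamma_d)^2}.$$

The quantity $e^D-1$ is the relative variance of one Monte Carlo sample, which is the numerator of equation (9) in Chen et al. Since $f\le1$, we have $0\le D\le h$.

## 3. Rank Reduction for DMVP

### 3.1. A Projection Process for DMVP

Draw a $d\times k$ matrix $G$ of independent standard normals. Replace $B$ by $BG/\sqrt k$ and keep $\mu$. The same $G$ serves all contexts. Let $h_G$ denote the new loss at $(x,y)$.

**Main idea:** Up to a radial average, the new likelihood is the mean of $f(G\theta)$ over unit vectors $\theta\in\mathbb R^k$. We reveal $G$ as a Brownian motion. The loss can drift upward only when the posterior of $\theta$ concentrates along a direction, and that concentration costs entropy.

**Theorem 1** *Let $0<\varepsilon<1$ and $k\ge C_\varepsilon$. For every DMVP, every $(x,y)$ with $2D\le(1-\varepsilon)k$, and every $0<t\le c_\varepsilon\sqrt k$, with probability at least $1-14e^{-t^2}$,*

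$$h_G\le h+\Psi_k(D)-D+C_\varepsilon\big(1+tD/\sqrt k\big). \tag{2}$$

*Moreover, with $W=l+|\mu(x)|^2+\operatorname{tr}\Sigma_r$,*

$$E\,h_G\le h+\Psi_k(D)-D+C_\varepsilon\big(1+D/\sqrt k\big)+CWe^{-c_\varepsilon k}. \tag{3}$$

The function $\Psi_k(D)-D$ is increasing, so the leading term is at most $\Psi_k(h)$. The dependence on $D$ gives a converse to the observation of Chen et al. that low rank helps sampling. If their estimator has relative variance at most $M$, then (2) applies at ranks of order $\log(2+M)$.

**Theorem 2** *Fix a DMVP and a distribution of contexts, and let $H$ be the conditional entropy of $y$ given $x$ under the model. If $0<\varepsilon<1$ and $k\ge C(H+1)^2\varepsilon^{-2}\log(2/\varepsilon)$, then some rank-$k$ DMVP with the same mean function is within $\varepsilon$ of it in total variation, on average over $x$.*

### 3.2. Theoretical Analysis of Arbitrary Low-Rank Models

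A trained model may assign its loadings in any way, so examples that defeat linear projections say little about it. Our main theorem covers all assignments.

**Theorem 3** *For every $h\ge C$ and every $L>0$ there is a data distribution, with two equally likely label vectors in each context, such that:*

1. *Some DMVP has loss at most $h$ on every data point.*
2. *For every $k$ and every rank-$k$ DMVP, outside a set of contexts of probability $1/h$, the average of the two losses is at least*
$$\min\big\{\Psi_k(h-C\sqrt{h\log h}),\,L\big\}-1 .$$

Let $\mathcal L_k(h)$ be the infimum of the numbers $L$ with this property: whenever some DMVP has loss at most $h$ on every point of a data distribution, some rank-$k$ DMVP has loss at most $L$ on 99% of it.

**Corollary 1** *Let $k\to\infty$ and $h/k\to\alpha\in(0,\infty)$. If $\alpha<1/2$, then*

$$\mathcal L_k(h)/k\to-\tfrac12\log(1-2\alpha).$$

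*If $\alpha>1/2$, then $\mathcal L_k(h)=\infty$ for all large $k$.*

For the upper bound, take $t=3$ in (2) and use Fubini's theorem to fix one $G$. For the lower bound, Theorem 3 applies to at least one of the two label vectors in most contexts, hence to nearly half of the data.

The next result shows that the term $h^2/k$ is not caused by misspecification or by a huge label set.

**Theorem 4** *For all integers $k\ge n\ge C$ there is a data distribution with $k^3$ labels, uniform on $2^n$ label vectors in each context, such that:*

1. *Some DMVP with parameters bounded by $k^C$ has loss at most $n\log2+1/k$ on every data point.*
2. *Every rank-$k$ DMVP has Neg.JLL at least $n\log2+cn^2/k$.*

The first model is thus well specified up to $1/k$ nats. In the other direction, if all losses are at most $h$, $W\le k^C$ and $k\ge\max(4h,C)$, then (3) bounds the excess Neg.JLL by $C(1+h^2/k)$. The two bounds match up to constants for large $h$ and $4h\le k\le h^2$. See the Appendix for the proofs.

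## 4. Other Related Work

Ghazi, Kamath & Raghavendra (2018) used the substitution $z\mapsto G\eta/|\eta|$ to reduce the dimension of Gaussian partitions. They also preserve noise stability, and their dimension bound is exponential in a polynomial in the number of parts. Klartag & Regev (2011) showed that a random subspace of dimension $n/2$ accurately samples any subset of $S^{n-1}$ of measure at least $\exp(-cn^{1/3})$. Our Lemma 1 is a one-sided Gaussian estimate of this kind. Its proof follows the stochastic approach to Gaussian inequalities (e.g., Lehec, 2013), and its optimization over temperatures was suggested by Gardner's (1988) replica calculation.

Udell & Townsend (2019) approximate matrices entrywise by low-rank ones, and Daskalakis, Dellaportas & Panos (2020) bound the divergence caused by low-rank approximations in Gaussian process regression. Neither treats probabilities of thresholded labels.

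Larsen & Nelson (2017) proved that nonlinear embeddings improve the Johnson–Lindenstrauss lemma by at most a constant factor. Theorem 3 is an analogue for likelihoods, with the exact constant. Hatami, Hosseini & Meng (2023) used the Borsuk–Ulam theorem to bound the dimension needed to realize sign patterns. We must also bound the probability of a realized pattern, and for this we combine Gromov's (2003) waist theorem with Gordon's (1988) inequality. The rescaling in the proof of Theorem 4 is a regularized form of Forster's (2002) transform.

## 5. Hard Datasets

In both datasets the labels come in *groups* of $q$ identical copies, and each context makes some groups *active*. Inactive labels equal $-1$. The reference model uses mean $0$ for active labels and mean $-\Lambda^2$ for inactive ones, with $\Lambda$ large.

### 5.1. The Ball Dataset

This dataset proves Theorem 3. Define $r$ by $\Phi(-r)=e^{1-h}$, so that $h-C\log h\le r^2/2\le h$. Choose $q$ with $2^{-q}\le e^{-L}$. Choose $d$ so large that $\sqrt d-2>r$ and

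$$\sigma\{\theta\in S^{d-1}:\theta_1>r/(\sqrt d-2)\}>e^{-h}. \tag{4}$$

This is possible because the left side tends to $\Phi(-r)$.

Let $\mathcal N=-\mathcal N$ be a finite set of nonzero vectors such that every $u$ with $|u|\le3\sqrt d$ is at distance less than 1 from $\mathcal N$. There is one group for each pair $\{v,-v\}\subset\mathcal N$. Fix a representative $v$ of each pair, and give its labels the reference loading $\Lambda v$.

The context $x$ has law $\gamma_d$ conditioned on the shell $\Omega=\{x:\big||x|-\sqrt d\big|\le2\}$. Since $E(\chi_d-\sqrt d)^2\le2$, we have $\gamma_d(\Omega)\ge1/2$. Put

$$\mathcal A(x)=\{v\in\mathcal N:|v-x|\le r\}.$$

This set contains no antipodal pair, because $|x|>r$. Toss a fair sign $s$. The group with representative $v$ is active with label $s$ if $v\in\mathcal A(x)$, and active with label $-s$ if $-v\in\mathcal A(x)$.

### 5.2. The Coin Dataset

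This dataset proves Theorem 4. There are $k^2$ groups of size $q=k$, and group $i$ has reference loading $\Lambda e_i$. A context is a uniformly random sequence of $n$ distinct groups. These groups are active and receive independent fair signs.

## 6. Conclusion

The rank that suffices for a DMVP is controlled by its log-loss, whatever its spectrum. For $k$ proportional to $h$, the worst-case loss on 99% of the data follows $\Psi_k(h)$, and a random projection attains it. For well-specified data, or for polynomially many labels, the exact constant remains open.

## References

Bock, R. D. and Gibbons, R. D. High-dimensional multivariate probit analysis. *Biometrics*, 1996.

Chen, D., Xue, Y., and Gomes, C. End-to-end learning for the deep multivariate probit model. arXiv:1803.08591, 2018.

Daskalakis, C., Dellaportas, P., and Panos, A. How good are low-rank approximations in Gaussian process regression? arXiv:2004.01584, 2020.

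Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

Gardner, E. The space of interactions in neural network models. *J. Phys. A*, 1988.

Ghazi, B., Kamath, P., and Raghavendra, P. Dimension reduction for polynomials over Gaussian space and applications. In *CCC*, 2018.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

Gromov, M. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.

Hatami, H., Hosseini, K., and Meng, X. A Borsuk–Ulam lower bound for sign-rank and its applications. In *STOC*, 2023.

Klartag, B. Convex geometry and waist inequalities. *GAFA*, 2017.

Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

Larsen, K. G. and Nelson, J. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*, 2017.

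Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.

Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

Udell, M. and Townsend, A. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 2019.

## 7. Appendix

### 7.1. Upper Bounds

**Lemma 1** *Let $k\ge2$, let $f:\mathbb R^d\to[0,1]$ be measurable with $\int f\,d\gamma_d=e^{-h}$, and put $S_G(f)=\int_{S^{k-1}}f(G\theta)\,d\sigma(\theta)$. For every $K>0$,*

$$\Pr[S_G(f)<e^{-K}]\le7\exp\Big(-\frac{k\,(\psi_k(K)-h)_+^2}{16(K+1)^2}\Big).$$

*Proof.* We have $E|S_G(f)-S_G(\tilde f)|\le\|f-\tilde f\|_{L^1(\gamma_d)}$. By approximation, we may therefore assume that $f$ is smooth, is bounded away from zero, and has bounded derivatives.

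**Entropy bounds concentration.** For a probability measure $\rho$ on $S^{k-1}$, write $I(\rho)=\mathrm{KL}(\rho\|\sigma)$, and let $\lambda=\lambda(\rho)$ be the top eigenvalue of $\int\theta\theta^Td\rho$. Multiply $\theta\sim\rho$ by an independent $\chi_k$. The result has divergence $I(\rho)$ from $\gamma_k$, and its second moment matrix $M=k\int\theta\theta^Td\rho$ has trace $k$. Gaussians maximize entropy, so $I(\rho)\ge-\frac12\log\det M$. The AM–GM inequality then gives

$$2I(\rho)\ge-\log(k\lambda)-(k-1)\log\frac{k(1-\lambda)}{k-1}.$$

The right side increases strictly from $0$ to $\infty$ on $[1/k,1)$. Let $\lambda^*(u)$ be the point where it equals $2u$. Then $\lambda(\rho)\le\lambda^*(I(\rho))$, and

$$\lambda^*(u)\le\frac{4u+2}k,\qquad 1-\lambda^*(u)\ge e^{-2u/k}-\delta,\qquad \delta=\frac{2+\log k}{k-1}. \tag{5}$$

The first bound follows from $2u\ge k\lambda^*-1-\log(k\lambda^*)\ge k\lambda^*/2-1$. The second follows from $1-\lambda^*\ge(1-\frac1k)\exp(-\frac{2u+\log k}{k-1})$ and $xe^{-x}\le1$.

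**One temperature.** Let $(G_t)_{t\le1}$ be a matrix Brownian motion with $G_1=G$, and set

$$U_t(\theta)=-\log E[f(G\theta)\mid G_t]\ge0 .$$

Itô's formula gives $dU_t=-v\cdot dG_t\theta+\frac12|v|^2dt$ for a bounded adapted $v=v_t(\theta)\in\mathbb R^d$. For $\beta>0$ define

$$F_t(\beta)=-\beta\log\int e^{-U_t/\beta}d\sigma=\min_\rho\Big\{\int U_t\,d\rho+\beta I(\rho)\Big\}.$$

Let $\langle\cdot\rangle$ denote the average under the minimizer $\rho$, and let $N=\langle v\theta^T\rangle$. By Itô's formula, $F_t(\beta)$ has quadratic variation rate $\|N\|_F^2$ and drift

$$\tfrac12\big[(1-1/\beta)\langle|v|^2\rangle+\|N\|_F^2/\beta\big].$$

Cauchy–Schwarz, applied to each row, gives $\|N\|_F^2\le\lambda(\rho)\langle|v|^2\rangle$. Hence, for $a>0$, the drift of $e^{aF_t(\beta)}$ is nonpositive whenever

$$\beta\le\frac{1-\lambda(\rho)}{1+a\lambda(\rho)}. \tag{6}$$

**Many temperatures.** Fix an integer $m$ and put $K_i=iK/m$ and $\beta_i=\frac{1-\lambda^*(K_i)}{1+a\lambda^*(K_i)}$. Let $\omega(u)=\min_{1\le i\le m}(c_i+\beta_iu)$ be the concave function with $\omega(0)=0$ and slope $\beta_i$ on $[K_{i-1},K_i]$. Define

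$$Y_t=\min_i\{c_i+F_t(\beta_i)\}=\min_\rho\Big\{\int U_t\,d\rho+\omega(I(\rho))\Big\}.$$

Then $Y_0=h$. Since $U_1\ge0$ and the slopes lie in $(0,1)$, we also have $Y_1\ge\omega(-\log S_G(f))$.

Suppose $Y_t<\omega(K)$. Let $i$ attain the first minimum, and let $\rho$ be the minimizer for $F_t(\beta_i)$. Comparing the two formulas for $Y_t$ shows that $c_i+\beta_iI(\rho)=\omega(I(\rho))<\omega(K)$. The slopes are distinct, so $I(\rho)\le K_i$. Thus (6) holds for $\beta_i$.

By Tanaka's formula, the differential of a finite minimum of Itô processes is that of a minimizing process minus that of an increasing process. So the bounded process $e^{aY_t}$ is a supermartingale until $Y_t$ reaches $\omega(K)$. Optional stopping gives

$$\Pr[S_G(f)<e^{-K}]\le e^{a(h-\omega(K))}.$$

As $m\to\infty$, (5) yields

$$\omega(K)\to\int_0^K\frac{1-\lambda^*}{1+a\lambda^*}\,du\ \ge\ \psi_k(K)-\delta(K+1)-\frac{2a(K+1)^2}k .$$

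Put $x=(\psi_k(K)-h)/(K+1)$. Optimizing $a$ bounds the probability by $\exp(-k(x-\delta)_+^2/8)$. Finally, $(x-\delta)_+^2\ge x_+^2/2-\delta^2$ and $e^{k\delta^2/8}\le7$. ∎

**Lemma 2** *If $f:\mathbb R^d\to(0,1]$ is log-concave with $\int f\,d\gamma_d=e^{-h}$, and $0<R\le1$, then $f_R(z)=f(Rz)$ satisfies $\int f_R\,d\gamma_d\ge e^{-h/R^2}$.*

*Proof.* Let $U=-\log f$, and let $\nu=e^hf\gamma_d$ have mean $m$. Then $h=E_\nu U+\mathrm{KL}(\nu\|\gamma_d)$ and $|m|^2/2\le\mathrm{KL}(\nu\|\gamma_d)\le h$.

For $z\sim\nu$ put $z'=z+(1/R-1)m$. This shift increases the divergence by $(R^{-2}-1)|m|^2/2$. By convexity, $EU(Rz')=EU(Rz+(1-R)m)\le E_\nu U$. Apply the Gibbs variational principle to the law of $z'$. ∎

**Proof of Theorem 1.** Let $\bar f=\min(1,e^{h-D}f)$, which is log-concave. From $\min(1,u)\ge u-u^2/4$ we get $\int\bar f\,d\gamma_d\ge\frac34e^{-D}$. In polar coordinates, with $R=\chi_k/\sqrt k$,

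$$e^{-h_G}=E_RS_G(f_R)\ge e^{D-h}E_RS_G(\bar f_R). \tag{7}$$

For large $k$, the interval $J=[1-2/\sqrt k,1]$ contains $R$ with probability at least $c$. For $R\in J$, Lemma 2 gives

$$-\log\int\bar f_R\,d\gamma_d\le D':=(D+1)(1+5/\sqrt k),$$

and $2D'\le(1-\varepsilon/2)k$ once $k\ge C_\varepsilon$.

Set $s=24tD'/(\varepsilon\sqrt k)$ and $K=\Psi_k(D'+s)$. If $c_\varepsilon$ is small, then $s\le\varepsilon D'/4$. So $\Psi_k'\le4/\varepsilon$ on $[0,D'+s]$, which gives

$$K+1\le6D'/\varepsilon,\qquad K\le\Psi_k(D)+C_\varepsilon(1+tD/\sqrt k).$$

By Lemma 1, $\Pr[S_G(\bar f_R)<e^{-K}]\le7e^{-t^2}$ for each $R\in J$. By Markov's inequality, with probability at least $1-14e^{-t^2}$ we have $S_G(\bar f_R)\ge e^{-K}$ on half of the $R$-mass of $J$. Now (7) proves (2).

For (3), integrate (2) up to $t=c_\varepsilon\sqrt k$. The remaining event has probability at most $14e^{-c_\varepsilon^2k}$, and we bound its contribution by Cauchy–Schwarz. Jensen's inequality and $-\log\Phi(u)\le2+u^2$ give $\|h_G\|_2\le\|\log f(Rz)\|_2\le CW$, where $z\sim\gamma_d$ is independent of $R$. ∎

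**Proof of Theorem 2.** In the setting of Lemma 1, we claim that

$$E\min\{1,(-\log S_G(f)-h)_+\}\le C(h+1)/\sqrt k. \tag{8}$$

This is trivial if $h+1\ge\sqrt k$. Otherwise, integrate Lemma 1 over $K\in[h,h+1]$, using $\psi_k(K)\ge K-K^2/k$.

For $1\le t\le\sqrt k/4$, use the loadings $BG/(\sqrt k+t)$. The new likelihood is $P_G=E_RS_G(f_R)$ with $R=\chi_k/(\sqrt k+t)$. Except with probability $2e^{-ct^2}$, we have $R\in[1-2t/\sqrt k,1]$. Convexity, Lemma 2 and (8) give, for each $(x,y)$,

$$E_G(1-e^hP_G)_+\le2e^{-ct^2}+Ct(h+1)/\sqrt k.$$

Average over $(x,y)$ drawn from the model. The left side becomes the expected total variation distance, and $h$ becomes $H$. Take $t=C\sqrt{\log(2/\varepsilon)}$. ∎

### 7.2. The Exact Lower Bound

The first lemma removes the competitor's mean function.

**Lemma 3** *Let $Q$ be a rank-$k$ DMVP, and let $\bar b_g$ be its average loading on group $g$. Suppose that on each active group $g$, the vector $y$ equals $s_g$ and $y'$ equals $-s_g$. Then*

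$$\sqrt{Q(y|x)Q(y'|x)}\le\int\prod_{g\text{ active}}\Phi(s_g\bar b_g\cdot\eta)^q\,d\gamma_k(\eta).$$

*Proof.* Drop the inactive factors from (1), and call the resulting integral for $y$ $p(\mu)$. Then $Q(y|x)\le p(\mu)$, and the substitution $\eta\to-\eta$ gives $Q(y'|x)\le p(-\mu)$. Marginals of log-concave functions are log-concave, so $p(\mu)p(-\mu)\le p(0)^2$. Now use the concavity of $\log\Phi$ within each group. ∎

**Lemma 4** *Let $5\le j\le k$, and let $\mathcal C\subsetneq\mathbb R^k$ be an open convex cone. If a uniformly random $j$-dimensional subspace meets $\mathcal C$ with probability at most $1/2$, then*

$$-\log\gamma_k(\mathcal C)\ge\Psi_k\big((\sqrt{j-1}-2)^2/2\big).$$

*Proof.* Assume $\mathcal C\ne\emptyset$. Let $T$ be the set of unit vectors $u$ with $u\cdot\eta\le0$ for all $\eta\in\mathcal C$. Realize the subspace as the row space of a $j\times k$ standard Gaussian matrix $\Gamma$.

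If the subspace misses $\mathcal C$, a separating hyperplane shows that $Z=\min_{u\in T}|\Gamma u|$ vanishes. So $0$ is a median of $Z$. Since $Z$ is 1-Lipschitz, its variance is at most 1, and thus $EZ\le1$.

Gordon's (1988) inequality states that $EZ\ge E\chi_j-E\max_{u\in T}g\cdot u$, where $g\sim\gamma_k$. Here $g\cdot u\le\operatorname{dist}(g,\mathcal C)$ and $E\chi_j\ge\sqrt{j-1}$. Hence

$$E\operatorname{dist}(g,\mathcal C)\ge\sqrt{j-1}-1.$$

Let $\mathcal C^*$ be the circular cone around $e_1$ with the same measure, and let $\vartheta\le\pi/2$ be its half-angle. Spherical isoperimetry gives

$$E\operatorname{dist}(g,\mathcal C)\le E\operatorname{dist}(g,\mathcal C^*)\le1+\sqrt{k-1}\cos\vartheta.$$

The last step holds because the point $(0,g')$ is at distance $|g'|\cos\vartheta$ from $\mathcal C^*$. With $a=\sqrt{j-1}-2$, the standard bound on a cap now yields

$$\gamma_k(\mathcal C)\le\sin^{k-1}\vartheta\le\Big(1-\frac{a^2}{k-1}\Big)^{(k-1)/2}\le\Big(1-\frac{a^2}k\Big)^{k/2}. \qquad ∎$$

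We use the following theorem of Gromov (2003); a complete proof is in Klartag (2017).

**Gaussian waist theorem.** *For $1\le j\le d$ and continuous $F:\mathbb R^d\to\mathbb R^j$, there is $w\in\mathbb R^j$ such that, for every $\rho>0$, the closed $\rho$-neighbourhood of $F^{-1}(w)$ has $\gamma_d$-measure at least $\Pr[\chi_j\le\rho]$.*

**Proof of Theorem 3.** Use the ball dataset. As $\Lambda\to\infty$, the reference likelihood of either label vector tends to

$$\gamma_d\{z:v\cdot z>0\ \ \forall v\in\mathcal A(x)\}\ \ge\ \gamma_d\{z:x\cdot z>r|z|\}.$$

By (4), this exceeds $e^{-h}$. There are finitely many sets $\mathcal A(x)$, so one finite $\Lambda$ proves part 1.

Now fix a rank-$k$ DMVP $Q$. For a representative $v$, let $\bar b_v$ be the average loading of its group, and put $\bar b_{-v}=-\bar b_v$. Define the cone

$$\mathcal C_x=\{\eta\in\mathbb R^k:\bar b_v\cdot\eta>0\ \ \forall v\in\mathcal A(x)\}.$$

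Outside $\mathcal C_x$, the integrand in Lemma 3 is at most $2^{-q}$. So the average of the two losses at $x$ is at least

$$-\log\big(\gamma_k(\mathcal C_x)+e^{-L}\big). \tag{9}$$

Interpolate the loadings by the odd continuous map

$$F(u)=\sum_{v\in\mathcal N}(1-|u-v|)_+\,\bar b_v .$$

If $x\in\Omega$ and $|u-x|\le r-1$, then some weight in this sum is positive, and every $v$ with positive weight lies in $\mathcal A(x)$. Therefore

$$F(u)\cdot\eta>0\qquad\text{for all }\eta\in\mathcal C_x\text{ and all }u\text{ with }|u-x|\le r-1. \tag{10}$$

Let $j=\lfloor(r-1-2\sqrt{\log h})^2\rfloor$. Then $5\le j\le d$ for large $h$, and Gaussian concentration gives $\Pr[\chi_j>r-1]\le h^{-2}$.

Fix a nonzero subspace $V\subset\mathbb R^k$ of dimension at most $j$, with orthogonal projection $P_V$. Apply the waist theorem to $P_VF$, obtaining a value $w$. Since $F$ is odd, the fiber over $-w$ is the reflection of the fiber over $w$. So, outside a set of Gaussian measure $2h^{-2}$, each $x$ is within $r-1$ of points $u,u'$ with

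$$P_VF(u)=w,\qquad P_VF(u')=-w.$$

No $\eta\in V$ has positive inner product with both. By (10), $\mathcal C_x\cap V=\emptyset$ for every such $x\in\Omega$. Under the context distribution, it follows that

$$\Pr_x[\mathcal C_x\cap V\ne\emptyset]\le4h^{-2}. \tag{11}$$

If $k\le j$, take $V=\mathbb R^k$. Then $\mathcal C_x$ is empty outside a set of probability $4h^{-2}$.

If $k>j$, average (11) over a uniformly random $j$-dimensional $V$. By Markov's inequality, $\mathcal C_x$ satisfies the hypothesis of Lemma 4 outside a set of probability $8h^{-2}\le1/h$. Moreover,

$$(\sqrt{j-1}-2)^2/2\ge h-C\sqrt{h\log h}.$$

In both cases, (9) proves part 2. ∎

### 7.3. The Nearly Well-Specified Lower Bound

**Lemma 5** *Let $n\le k$, and let $X_1,\dots,X_n\in\mathbb R^k$ be i.i.d. with $|X_1|\le1$ and $EX_1X_1^T\preceq I/k$. For $w\in\mathbb R^k$ put $Y=\sum_j|X_j|^2-|\sum_jX_j-w|^2$. Then, for $0<\theta\le c$,*

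$$\log Ee^{\theta Y/2}\le C\theta^2n^2/k+C\theta n/k.$$

*Proof.* Let $\zeta\sim\gamma_k$ and $\varphi(\zeta)=E_X\exp(\theta|X_1|^2/2+\mathrm i\sqrt\theta\,\zeta\cdot X_1)$, so that $E\varphi=1$. The Gaussian Fourier identity gives

$$Ee^{\theta Y/2}\le E|\varphi|^n\le E\exp\big(n\operatorname{Re}(\varphi-1)+\tfrac n2|\varphi-1|^2\big).$$

By the second moment assumption, $\varphi$ is $C\sqrt{\theta/k}$-Lipschitz. Gaussian concentration then gives $Ee^{n|\varphi-1|^2}\le e^{C\theta n/k}$.

Using $|\sin x|\le|x|$, we also have $|\nabla\operatorname{Re}\varphi|\le C\theta|\zeta|/k$. The Maurey–Pisier inequality states that $Ee^{F-EF}\le Ee^{\pi^2|\nabla F|^2/8}$ under $\gamma_k$ (Pisier, 1986). It gives $Ee^{2n\operatorname{Re}(\varphi-1)}\le e^{C\theta^2n^2/k}$. Combine the two estimates by Cauchy–Schwarz. ∎

**Proof of Theorem 4.** Use the coin dataset. The reference model gives equal probability to the $2^n$ data vectors of a context, and total probability at most $Cl/\Lambda$ to all other vectors. Taking $\Lambda=Ck^4$ proves part 1.

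Put $\Delta=n^2/k\le n$. If part 2 fails, there is a sequence of instances and rank-$k$ competitors with $n\to\infty$ and Neg.JLL at most $n\log2+o(\Delta)$. We derive a contradiction.

**Step 1: two joint laws.** Write $b_i$ for the competitor's average loading on group $i$. Write $\mathbf i=(i_1,\dots,i_n)$ for the context and $y\in\{\pm1\}^n$ for the active signs. Lemma 3 gives

$$E\Big[-\log\int\prod_j\Phi(y_jb_{i_j}\cdot z)^k\,d\gamma_k(z)\Big]\le n\log2+o(\Delta). \tag{12}$$

By continuity, we may assume that any $k$ of the $b_i$ are linearly independent.

Under a law $\mathbb Q$, draw $z\sim\gamma_k$ and i.i.d. uniform indices $i_j$. Let $y_j$ be $\operatorname{sign}(b_{i_j}\cdot z)$, flipped independently with probability $1/(1+2^k)$. Under a law $\mathbb P$, draw $(\mathbf i,y)$ from the data, and then draw $z$ from its conditional law under $\mathbb Q$.

The integral in (12) is at most $(1+2^{-k})^n\mathbb Q(y|\mathbf i)$. Under $\mathbb Q$, the indices are distinct with probability at least $e^{-n^2/k^2}\ge1/e$. Hence

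$$\kappa:=\mathrm{KL}(\mathbb P\|\mathbb Q)\le o(\Delta)+n2^{-k}+n^2/k^2=o(\Delta).$$

**Step 2: rescaling.** Neither law changes if the $b_i$ are multiplied by positive scalars. Put $m=n/100$. We choose the scalars so that

$$b_i^TAb_i=1\ \text{ for all }i,\qquad A=(I+mS)^{-1},\qquad S=k^{-2}\sum_ib_ib_i^T.$$

To find them, maximize the sum of the squared scalars subject to $b_i^TAb_i\le1$ for all $i$. The feasible set is bounded. Otherwise, along a sequence, the scalars diverge on a nonempty set $E$ and stay bounded elsewhere. Then $mk^{-2}\sum_{i\in E}b_i^TAb_i$ tends to the rank $\min(|E|,k)$, which exceeds the permitted value $m|E|/k^2$. At a maximizer every constraint is tight, because increasing one scalar only relaxes the other constraints.

The vectors $a_j=A^{1/2}b_{i_j}$ have unit length. The matrix $T=E_{\mathbb Q}a_1a_1^T=SA$ has trace 1 and satisfies $T\preceq I/m$. Let $V$ be spanned by the eigenvectors of $S$ with eigenvalue at least $1/m$. Since $T\succeq I/(2m)$ on $V$, we have $\dim V\le2m$.

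Put $N=(mS)^{1/2}P_{V^\perp}$, so that $\|N\|\le1$. Under $\mathbb Q$ we can write

$$z=z_V+A^{1/2}(g+Ng'),$$

with independent $g,g'\sim\gamma_k$ and a centered Gaussian $z_V$ of covariance $(I-A)P_V$. Extend $\mathbb P$ to these variables by the same conditional law given $z$. This leaves $\kappa$ unchanged. From now on, expectations are under $\mathbb P$.

**Step 3: coupling.** Talagrand's (1996) inequality states that $W_2^2(\nu,\gamma_k)\le2\,\mathrm{KL}(\nu\|\gamma_k)$. Applied conditionally, it provides $\tilde g\sim\gamma_k$, independent of $(\mathbf i,z_V,g')$, with $E|g-\tilde g|^2\le2\kappa$.

Let $Z=\sup_{|u|\le1}\sum_j|a_j\cdot u|$. For i.i.d. indices, symmetrization and contraction give $\|Z\|_2\le n/\sqrt m+4\sqrt n$. Conditioning on distinct indices costs a constant factor, so $EZ^2\le Cn$.

Let $J$ be an independent uniform element of $\{1,\dots,n\}$. Then

$$E|a_J\cdot(g-\tilde g)|\le C\sqrt{\kappa/n}=o(1),\qquad E|a_J\cdot Ng'|=O(1). \tag{13}$$

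The second bound uses the same coupling argument for $g'$.

**Step 4: the labels cannot follow $g$.** Let $M=(I+kT)^{1/2}$ and $X_j=y_jM^{-1}a_j$. Under $\mathbb Q$, conditionally on $(z_V,g,g')$, these vectors satisfy the hypotheses of Lemma 5. Take $w=\tau(n/k)Mg$ with $\tau>0$ fixed. The entropy inequality $E_{\mathbb P}F\le\kappa+\log E_{\mathbb Q}e^F$ gives

$$EY\le2\kappa/\theta+C\theta\Delta+C\Delta/n.$$

Under $\mathbb P$, the signs are independent and fair given the indices, so $E|\sum_jX_j|^2=E\sum_j|X_j|^2$. The coupling gives $E|Mg|^2\le4k+4(1+k/m)\kappa\le Ck$. Therefore

$$EY=E\Big[2w\cdot\sum_jX_j-|w|^2\Big]\ge2\tau\Delta\,E[y_J\,a_J\cdot g]-C\tau^2\Delta.$$

Pass to the limit along the sequence, then let $\theta\to0$, and then let $\tau\to0$. We obtain

$$\limsup E[y_J\,a_J\cdot g]\le0. \tag{14}$$

**Step 5: contradiction.** By the entropy inequality, the expected number of flipped signs is at most $\kappa+2n2^{-k}=o(n)$. Put

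$$t=b_{i_J}\cdot z_V+a_J\cdot Ng',\qquad \xi=a_J\cdot\tilde g.$$

Then $\xi$ is standard normal and independent of $t$. By (13), $y_J=\operatorname{sign}(t+\xi)$ with probability $1-o(1)$, and

$$E[y_J\,a_J\cdot g]=E[\xi\operatorname{sign}(t+\xi)]+o(1)=2E\phi(t)+o(1).$$

So (14) forces $|t|\to\infty$ in probability. By (13) again, $y_J=\operatorname{sign}(b_{i_J}\cdot z_V)$ with probability $1-o(1)$.

Thus, with probability $1-o(1)$, the vector $y$ is within Hamming distance $o(n)$ of a sign pattern produced by a point of $V$. Given the indices, Sauer's lemma allows at most $(50e)^{n/50}<e^{n/10}$ such patterns, because $\dim V\le n/50$. Their neighbourhoods cover a vanishing fraction of $\{\pm1\}^n$. This contradicts the uniformity of $y$. ∎
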